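\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\begin{document}
\title{\bf Exact Interval Observer for the One-Dimensional Quasilinear Diffusion Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case state estimation problem is solved for the one-dimensional equation $z_t=\Psi(z)_{xx}$, with $\Psi(z)$ measured at an insulated end. The initial condition, the flux at the other end and the measurement error are only known to lie between pointwise bounds. The function $\Psi$ is nondecreasing, locally Lipschitz and onto, so the equation may degenerate. We prove that the set of states consistent with the measurements has a greatest and a least element. Two copies of the system, corrected through a relay acting on the whole past record, enclose this set for every gain, and converge monotonically to its two extreme elements as the gain grows. The midpoint of these elements minimizes the worst-case error in every $L^p$ norm. We also find the asymptotics of the optimal error when $\Psi$ is $\mathscr C^3$ and uniformly parabolic, both ends are insulated, the initial condition is smooth, compatible and strictly inside its bounds, and the output is sampled exactly with period $h$. At a sampling time $T$, this error in $L^1$ is $\exp(-\pi^2\Psi'(m)T^3/(3h^2)+O(T^2))$, where $m$ is the mean of the state.
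\end{abstract}

\section{Introduction}

Heat in a plasma, gas in a porous medium and enthalpy in a melting solid all diffuse at a rate that depends on the state and that may vanish \cite{vazquez}. Such processes are often monitored by one boundary sensor. Its readings are noisy, and may be sampled or quantized. The flux through the inaccessible part of the boundary is seldom known exactly. One would like to know what the readings imply about the state, and to have an observer that extracts all of it.

For the one-dimensional quasilinear diffusion equation, Belhadjoudja and Morris obtained a region of attraction for a backstepping observer \cite{BM0}, and then a globally convergent observer \cite{BM}. The latter result assumes a diffusivity bounded below by $\mu>0$, insulated ends, and an exact output in continuous time. The guaranteed $L^1$ decay rate stays below $\pi^2\mu/4$ for every gain. Noise is examined there by simulation, with a comment on input-to-state stability. This leaves open how well the state can be estimated from imperfect data, and by which observer.

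When the uncertainties are bounded, the answer is encoded in the set of states consistent with the measurements \cite{schweppe,BR}. For nonlinear systems this set is usually out of reach, even in finite dimension, and one computes outer approximations of it \cite{HA}. Interval observers provide such approximations for ordinary differential equations \cite{gouze} and for heat equations \cite{khark}. The exact answers known to us concern linear problems. They include optimal recovery for the heat equation \cite{MO}, the Markov--Krein theory of moment problems \cite{KN}, and the envelope theorems of optimal interpolation \cite{GP}. In the last two, the sharp bounds are attained by two bang-bang functions. They are the closest precursors of our result, and they rely on convexity and on linear Chebyshev systems.

We show that the quasilinear diffusion equation has an exact answer as well, without uniform parabolicity. Among the consistent states, one lies above all the others on the whole spatial domain, and one lies below. We design an interval observer with one scalar gain whose bounds are valid for every gain, and tend to these two states as the gain tends to infinity (Theorem \ref{thm1}). No estimator using the same information has tighter bounds than this limit, or a smaller worst-case $L^p$ error than its midpoint. The observer is causal, but it is not recursive: it uses the whole past record. We then return to the smooth, uniformly parabolic, insulated system of \cite{BM}, with exact periodic samples and an initial condition strictly inside its bounds. We prove that the optimal error decays like the exponential of $-T^3$, and we identify the constant (Theorem \ref{thm2}).

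The obstacle is that the consistent set need not be convex, so that duality gives no global bounds. We replace convexity by a count of sign changes. By Sturm's principle \cite{nickel,matano}, the difference of two outputs cannot oscillate more than the difference of the data that produced them. By Laguerre's rule of signs \cite{PS}, a Laplace transform cannot oscillate more than its argument. We therefore feed the Laplace transform of the innovation back to the data. Oscillation cannot increase around this loop, whereas a failure of the enclosure would require it to increase. No linearization or adjoint equation is needed. For Theorem \ref{thm2}, we show that each sample consumes one zero of the error, and that the number of remaining zeros governs its decay rate.

\section{Notations}

The norm of $L^p(0,1)$ is $|\cdot|_{L^p}$, and inequalities between states hold almost everywhere (a.e.). The H\"older spaces $\mathscr H^{2+\beta}$ and $\mathscr H^{2+\beta,1+\beta/2}$ are those of \cite{LSU}. We set $s_+:=\max\{s,0\}$ and $\sign(0):=0$. We write $f\prec g$ if $\sign f\in\{0,\sign g\}$ at every point.

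Let $g$ be a real function on a totally ordered set. A \emph{chain} of length $n$ for $g$ is a family of points $p_1<\dots<p_n$ such that
\[
g(p_1)<0,\quad g(p_2)>0,\quad g(p_3)<0,\quad\dots
\]
We denote by $S(g)\in\{0,1,\dots,+\infty\}$ the supremum of the lengths of chains. Thus $S(g)=0$ means $g\geq0$. Functions of time are always read backward: their chains are families $t_1>\dots>t_n$, and we write $S^*$ instead of $S$.

\section{System Description}

Given $T>0$, consider on $[0,1]\times[0,T]$ the system
\[
\Sigma:\left\{
\begin{aligned}
z_t&=\Psi(z)_{xx},\\
-\Psi(z)_x\big|_{x=0}&=q(t),\qquad \Psi(z)_x\big|_{x=1}=0,\\
z(x,0)&=z_o(x).
\end{aligned}\right.
\]
We gather the two unknowns into one \emph{datum} $d$ on $[-T,1]$:
\[
d(\sigma):=q(-\sigma)\ \ \text{for }\sigma<0,\qquad d(\sigma):=z_o(\sigma)\ \ \text{for }\sigma\geq0.
\]

\begin{assumption}\label{ass1}
$\Psi:\mathbb R\to\mathbb R$ is nondecreasing, locally Lipschitz and onto.
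\end{assumption}

This covers the potentials of \cite{BM}, the porous medium equation $\Psi(z)=|z|^{\alpha-1}z$ with $\alpha>1$, and the two-phase Stefan problem $\Psi(z)=(z-1)_+-(-z)_+$.

\begin{definition}
A weak solution to $\Sigma$ is a bounded function $z$, weakly continuous from $[0,T]$ to $L^2(0,1)$, such that $u:=\Psi(z)\in L^2(0,T;H^1(0,1))$ and, for all $\varphi\in H^1(0,1)$ and $t\in[0,T]$,
\begin{equation}\label{weak}
\int_0^1(z(\cdot,t)-z_o)\varphi\,dx=\int_0^t\Big(q\varphi(0)-\int_0^1u_x\varphi'\,dx\Big)ds.
\end{equation}
\end{definition}

By truncating $\Psi$, mollifying and adding $s\mapsto s/j$, we obtain smooth functions $\Psi_j\to\Psi$, locally uniformly. They are affine near $\pm\infty$, and $\Psi_j'\geq1/j$ is bounded on compact sets uniformly in $j$. Let $\mathscr D:=\mathscr C_c^\infty((-T,0)\cup(0,1))$. With potential $\Psi_j$ and a datum in $\mathscr D$, the system has a classical solution \cite[Chapter V, Theorem 7.4]{LSU}. It is smooth, since all compatibility conditions hold.

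\begin{proposition}\label{prop1}
Under Assumption \ref{ass1}, each $d\in L^\infty(-T,1)$ generates a unique weak solution $z$, and $u=\Psi(z)$ is continuous on $(0,1]\times(0,T]$. Let $d^j\to d$ weakly-$*$ in $L^\infty$, and let either
\begin{itemize}
\item[(a)] $z^j$ be the weak solution with datum $d^j$, and $u^j:=\Psi(z^j)$; or
\item[(b)] $d^j\in\mathscr D$, $z^j$ be the solution with potential $\Psi_j$ and datum $d^j$, and $u^j:=\Psi_j(z^j)$.
\end{itemize}
Then $z^j$ and $u^j$ are uniformly bounded, $z^j(\cdot,T)\to z(\cdot,T)$ weakly in $L^2$, and $u^j(1,\cdot)\to u(1,\cdot)$ locally uniformly on $(0,T]$.
\end{proposition}

\begin{proof}
For uniqueness we use the primitive of the error, as in \cite{BM}. Let $e$ and $w$ be the differences of the states and of the potentials of two solutions with the same datum, and let $E:=\int_0^xe$. By \eqref{weak}, $E$ vanishes at both ends and $E_t=w_x$. Hence $\frac12|E(\cdot,t)|_{L^2}^2=-\int_0^t\int_0^1ew\leq0$.

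Consider case (b), with $|d^j|\leq R$. Choose $R_1,R_2$ such that $\Psi(R_1)>\Psi(R)+R$ and $\Psi(R_2)>\Psi(R_1+RT)+R$. The same inequalities hold for $\Psi_j$ when $j$ is large. Let $\tilde z$ be the classical solution with potential $\Psi_j$, flux $q\equiv R$, and $\Psi_j(\tilde z(x,0))=\Psi_j(R)+R(1-x)^2/2$. The function $v=\Psi_j(\tilde z)_x$ solves $v_t=(\Psi_j'(\tilde z)v_x)_x$, so $|v|\leq R$ by the maximum principle. The mean of $\tilde z$ is at most $R_1+RT$, and therefore $\tilde z\leq R_2$. By comparison, $z^j\leq R_2$. A lower bound is obtained in the same way.

We drop the index $j$ for a moment. Multiplying the equation by $u$ bounds $\iint u_x^2$. Multiplying it by $x^2tu_t$ gives
\[
\int_0^1x^2t\,z_tu_t\,dx+\frac12\frac d{dt}\int_0^1x^2t\,u_x^2\,dx=\frac12\int_0^1x^2u_x^2\,dx-2\int_0^1xt\,u_xu_t\,dx.
\]
Here $z_tu_t\geq u_t^2/L$, where $L$ bounds $\Psi_j'$ on the range of the solutions. By Young's inequality, $\iint x^2tu_t^2$ and $\sup_t\int x^2tu_x^2$ are uniformly bounded. Using $|f|_{L^\infty}^2\leq C|f|_{L^2}|f|_{H^1}$ on $[\tau,1]$, we see that the $u^j$ are uniformly H\"older continuous on $[\tau,1]\times[\tau,T]$ for each $\tau>0$. By \eqref{weak}, the functions $t\mapsto\int z^j\varphi$ are equicontinuous.

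Along a subsequence, therefore, $u^j\to u$ locally uniformly on $(0,1]\times(0,T]$ and weakly in $L^2(0,T;H^1)$, and $z^j(\cdot,t)\to z(\cdot,t)$ weakly for every $t$. For each rational $s$, the inequality $(u^j-\Psi_j(s))(z^j-s)\geq0$ passes to the limit. This yields $u=\Psi(z)$, so $z$ is a weak solution. By uniqueness, the whole sequence converges. Since every $d$ is the weak-$*$ limit of a sequence in $\mathscr D$ with the same bound, this also proves existence. The uniform bounds pass to weak solutions, and the same compactness argument proves case (a).
\end{proof}

The output is
\[
y(t):=u(1,t),\qquad t\in(0,T].
\]
If $\Psi$ is strictly increasing, it carries the same information as $z(1,t)$. In the Stefan problem, it is the boundary temperature.

\begin{assumption}\label{ass2}
We are given bounded Borel functions $\ul d\leq\ol d$ on $[-T,1]$ and $\ul y\leq\ol y$ on $(0,T]$, and a finite Borel measure $\nu$ on $(0,T]$. There is at least one \emph{consistent} datum, that is, a datum such that
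\[
\ul d\leq d\leq\ol d\quad\text{a.e.},\qquad \ul y\leq y\leq\ol y\quad\nu\text{-a.e.}
\]
\end{assumption}

For a continuous record, $\nu$ is the Lebesgue measure. For a sampled one, it is a sum of Dirac masses. A reading $y_{\rm meas}$ with an error of at most $\delta$ gives $[\ul y,\ol y]=[y_{\rm meas}-\delta,y_{\rm meas}+\delta]$, and a quantized reading gives a quantization cell. Everything that is known about the current state is contained in the set
\[
\mathcal Z(T):=\{z(\cdot,T):\ z\text{ is generated by a consistent datum}\}.
\]
Our aim is to find the tightest bounds on $\mathcal Z(T)$, and the estimate with the least worst-case error over it.

\section{Observer Design}

Define a dead zone, a Laplace transform and a relay by
\begin{align*}
\Delta(t,s)&:=(\ul y(t)-s)_+-(s-\ol y(t))_+,\\
(\mathcal Lr)(\sigma)&:=\int_{(0,T]}\exp\big(\sigma(1+T-t)\big)\,r(t)\,d\nu(t),\qquad\sigma\in[-T,1],\\
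\mathcal B\phi&:=\tfrac12(\ol d+\ul d)+\tfrac12(\ol d-\ul d)\sign(\phi).
\end{align*}
Given a gain $k>0$, the observer consists of the two systems
\[
\hat\Sigma_k^\pm:\left\{
\begin{aligned}
&\hat z\text{ is the weak solution to }\Sigma\text{ with datum }\hat d,\text{ and }\hat y\text{ is its output},\\
&r(t)=\Delta(t,\hat y(t)),\\
&\hat d=\mathcal B\big(\pm1/k+\mathcal Lr\big).
\end{aligned}\right.
\]
It returns the two final states $\hat z_k^\pm:=\hat z(\cdot,T)$. For an exact measurement, the innovation $r$ is the difference of potentials used in \cite{BM}. Here it corrects the initial condition and the past flux, so $\hat\Sigma_k^\pm$ is a fixed-point problem on $[0,T]$. The correction law does not depend on $\Psi$.

\section{Exactness and Optimality}

\begin{theorem}\label{thm1}
Let $T>0$, and let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{itemize}
\item[(i)] For every $k>0$, each of $\hat\Sigma_k^+$ and $\hat\Sigma_k^-$ has exactly one solution.
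\item[(ii)] For all $0<k_1\leq k_2$ and all $\zeta\in\mathcal Z(T)$,
\[
\hat z_{k_1}^-\leq\hat z_{k_2}^-\leq\zeta\leq\hat z_{k_2}^+\leq\hat z_{k_1}^+.
\]
\item[(iii)] As $k\to+\infty$, the states $\hat z_k^\pm$ converge in $L^1$ to states $z_T^\pm$ that belong to $\mathcal Z(T)$. These are therefore the greatest and the least elements of $\mathcal Z(T)$.
\item[(iv)] For every $p\in[1,+\infty]$,
\[
\min_{v\in L^p}\ \sup_{\zeta\in\mathcal Z(T)}|\zeta-v|_{L^p}=\tfrac12|z_T^+-z_T^-|_{L^p},
\]
and the minimum is attained at $v=\frac12(z_T^++z_T^-)$.
\item[(v)] Suppose that the support $\mathcal T$ of $\nu$ is finite, or that it is a compact subset of $(0,T]$ on which $\ul y,\ol y$ are continuous and $\ul y<\ol y$. Then there are an integer $n\geq0$ and a consistent datum generating $z_T^+$ with the following properties. The datum equals $\ol d,\ul d,\ol d,\dots$ on $n+1$ consecutive, possibly empty, intervals covering $[-T,1]$. Its output equals $\ol y,\ul y,\ol y,\dots$ at $n$ times $t_1>\dots>t_n$ of $\mathcal T$. The same holds for $z_T^-$, with the upper and lower bounds exchanged.
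\end{itemize}
\end{theorem}

\begin{remark}
The two states $z_T^\pm$ give the exact extreme values of every order-preserving functional of the state, such as its maximum, its total mass, or the molten length in the Stefan problem. The trajectories that generate them depend in general on $T$.
\end{remark}

\begin{remark}
Suppose that $\Psi\in\mathscr C^3$, that $\Psi'\geq\mu>0$, and that the output is known exactly on $(0,T]$. Then both $\hat z_k^\pm$ tend to the true state as $k\to+\infty$, for every $T>0$ and despite the unknown flux. Indeed, the difference $w$ of two consistent potentials solves, on $(0,1]\times(0,T)$, an equation of the form \eqref{weq} below, with $a\in\mathscr C^1$ positive and $b$ locally bounded. Moreover, $w=w_x=0$ at $x=1$. We extend $w$ by zero and the coefficients evenly across $x=1$. Solutions of such an equation that vanish on a vertical strip vanish identically \cite{SS}. Hence $\mathcal Z(T)$ is a single point.
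\end{remark}

\subsection{Preliminary Lemmas}

We begin with three elementary properties of $S$. They hold for $S^*$ as well.

\begin{lemma}\label{lem1}
Let $f,g$ be real functions on an interval.
\begin{itemize}
\item[(a)] If $f\prec g$, then $S(f)\leq S(g)$.
\item[(b)] $S(g)\leq n$ if and only if the interval splits into consecutive, possibly empty, intervals $J_0,\dots,J_n$ with $(-1)^ig\geq0$ on $J_i$.
\item[(c)] If $S(g)=S(-g)<+\infty$, then $g\equiv0$.
\end{itemize}
\end{lemma}

\begin{proof}
A chain for $f$ is a chain for $g$, which gives (a).

Suppose that $S(g)\leq n$. Let $J_i$ be the set of points $p$ such that the longest chain in $(-\infty,p]$ has length $i$. These are consecutive intervals. If $(-1)^ig(p)<0$ at some $p\in J_i$, then $p$ could be appended to such a chain, which is impossible. Conversely, given the intervals, the $i$-th point of a chain lies in some $J_l$ with $l\geq i$, by induction on $i$. This proves (b).

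For (c), suppose that $g\not\equiv0$. The common value is then positive. Take longest chains for $g$ and for $-g$. Their first points differ, and the earlier one can be placed in front of the other chain. This gives a longer chain for $g$ or $-g$, a contradiction.
\end{proof}

The next lemma is Laguerre's rule \cite[Part Five]{PS}, in a form that keeps track of the first sign.

\begin{lemma}\label{lem2}
Let $\varepsilon\geq0$, let $r:(0,T]\to\mathbb R$ be $\nu$-integrable, and let $\phi:=\varepsilon+\mathcal Lr$. Then $S(\phi)$ is finite and $S(\phi)\leq S^*(r)$. Moreover, $\phi$ has finitely many zeros in $[-T,1]$, unless $\varepsilon=0$ and $r=0$ $\nu$-a.e.
\end{lemma}

\begin{proof}
Let $\rho$ be the sum of the Dirac mass at $0$ and of the image of $\nu$ under $t\mapsto1+T-t$. Set $g(0):=\varepsilon$, $g(1+T-t):=r(t)$, and $g:=0$ elsewhere on $[0,1+T]$. Then
\[
\phi(\sigma)=\int\exp(\sigma s)g(s)\,d\rho(s),
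\]
and $S(g)=S^*(r)$ because a chain starts with a negative value. The function $\phi$ is entire. It vanishes identically only if all moments of $g\rho$ vanish, that is, only if $g\rho=0$. This proves the two finiteness statements.

We show by induction on $n$ that, for any integrable $g$, the bound $S(g)\leq n$ implies $S(\phi)\leq n$. This is clear for $n=0$. For $n\geq1$, take the intervals of Lemma \ref{lem1}(b) and a point $c$ separating $J_0\cup\dots\cup J_{n-1}$ from $J_n$. The function $\tilde g(s):=(c-s)g(s)$ satisfies $S(\tilde g)\leq n-1$, and its transform is
\[
\tilde\phi=-\exp(c\sigma)\big(\exp(-c\sigma)\phi\big)'.
\]
By the mean value theorem, a chain of length $l\geq 1$ for $\phi$ yields a chain of length $l-1$ for $\tilde\phi$. Hence $l\leq n$.
\end{proof}

The boundary of $[0,1]\times[0,T]$ consists of two arcs, both oriented from $(0,T)$ to $(1,0)$. The closed \emph{input arc} follows the left and bottom sides, and is parametrized by $\sigma\in[-T,1]$ like the datum. The open \emph{output arc} follows the top and right sides. The following form of Sturm's principle is proved by the path argument of \cite{nickel,matano}.

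\begin{lemma}\label{lem3}
Let $\Psi\in\mathscr C^3$ with $\Psi'>0$. Let $z_1,z_2\in\mathscr C^{2,1}([0,1]\times[0,T])$ be classical solutions with data $d_1,d_2$, and let $w:=\Psi(z_1)-\Psi(z_2)$. Then every chain for $w$ along the output arc has length at most $S(d_1-d_2)$.
\end{lemma}

\begin{proof}
Let $g:=d_1-d_2$ and $A:=\Psi'\circ\Psi^{-1}$. Each $u_i=\Psi(z_i)$ solves $u_t=A(u)u_{xx}$. Hence, on the closed rectangle,
\begin{equation}\label{weq}
w_t=aw_{xx}+bw,\qquad a:=A(u_2),\qquad b:=(u_1)_{xx}\int_0^1A'(u_2+\tau w)\,d\tau.
\end{equation}
Let $\Omega$ be a connected component of $\{w>0\}$. It is relatively open and path-connected. For $K>\max b$, the function $W:=\exp(-Kt)w$ attains its maximum over $\ol\Omega$ at some $(x_0,t_0)\in\Omega$. If $t_0>0$ and $W_x=0$ there, then $W_{xx}\leq0\leq W_t$, which contradicts $W_t=aW_{xx}+(b-K)W$. Since $w_x(1,\cdot)=0$, either $t_0=0$, or $x_0=0$ and $w_x(0,t_0)<0$. In both cases, $\Omega$ contains a point of the input arc where $g>0$. Likewise, each component of $\{w<0\}$ contains a point of the input arc where $g<0$.

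Let $P_1,\dots,P_l$ be a chain for $w$ along the output arc. Each $P_i$ is joined, inside $\{(-1)^iw>0\}$, to a point $\sigma_i$ of the input arc with $(-1)^ig(\sigma_i)>0$. Consecutive paths are disjoint. If $\sigma_{i+1}<\sigma_i$, their endpoints would interlace on the boundary of the rectangle, and the paths would meet. Hence $\sigma_1<\dots<\sigma_l$ is a chain for $g$.
\end{proof}

We now transfer this property to weak solutions. In the next two lemmas, $d_1,d_2$ are bounded data, $z_1,z_2$ are their weak solutions, and $y_1,y_2$ are their outputs.

\begin{lemma}\label{lem4}
Let $g$ be a function equal to $d_1-d_2$ a.e., with $S(g)<+\infty$. Then
\begin{itemize}
\item[(a)] $S^*(y_1-y_2)\leq S(g)$;
\item[(b)] if $S^*(y_2-y_1)\geq S(g)$, then $z_1(\cdot,T)\geq z_2(\cdot,T)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n:=S(g)$. Approximating $g$ separately on each interval of Lemma \ref{lem1}(b), we find $g^j\in\mathscr D$ with $S(g^j)\leq n$ and $g^j\to g$ boundedly a.e. Take $d_2^j\in\mathscr D$ converging to $d_2$ in the same sense, and set $d_1^j:=d_2^j+g^j$. Let $z_1^j,z_2^j$ be the solutions with potential $\Psi_j$, and let $w^j$ be the difference of their potentials.

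By Proposition \ref{prop1}, a chain for $\pm(y_1-y_2)$ is a chain for $\pm w^j(1,\cdot)$ when $j$ is large. Thus (a) follows from Lemma \ref{lem3}.

For (b), suppose that $z_1(\cdot,T)<z_2(\cdot,T)$ on a set of positive measure. By weak convergence, for large $j$ there is $x_j\in(0,1)$ with $w^j(x_j,T)<0$. Place the point $(x_j,T)$ in front of a chain of length $n$ for $y_2-y_1$. This gives a chain of length $n+1$ for $w^j$ along the output arc, which contradicts Lemma \ref{lem3}.
\end{proof}

Combining the rules of Laguerre and Sturm gives the comparison principle on which Theorem \ref{thm1} rests.

\begin{lemma}\label{lem5}
Let $\varepsilon\geq0$, $r\in L^1(\nu)$ and $\phi:=\varepsilon+\mathcal Lr$. Suppose that
\[
d_1-d_2\prec\phi\quad\text{a.e.},\qquad r\prec y_2-y_1\quad\nu\text{-a.e.}
\]
Then $z_1(\cdot,T)\geq z_2(\cdot,T)$. If moreover $\varepsilon=0$, then $r=0$ $\nu$-a.e.
\end{lemma}

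\begin{proof}
Set $g:=d_1-d_2$ and $r$ equal to zero on the exceptional null sets. This does not change $\phi$. By Lemmas \ref{lem1}(a) and \ref{lem2}, $S(\phi)$ is finite and
\[
S(g)\leq S(\phi)\leq S^*(r)\leq S^*(y_2-y_1).
\]
The first claim follows from Lemma \ref{lem4}(b).

Let $\varepsilon=0$. By Lemma \ref{lem4}(a) with the two data exchanged, $S^*(y_2-y_1)\leq S(-g)\leq S(-\phi)<+\infty$. Thus $S(\phi)\leq S(-\phi)$. The hypotheses are preserved if we exchange $d_1,d_2$ and replace $r$ by $-r$, so the reverse inequality holds too. By Lemma \ref{lem1}(c), $\phi\equiv0$. By Lemma \ref{lem2}, $r=0$ $\nu$-a.e.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

It is enough to treat $\hat\Sigma_k^+$. Indeed, replacing $z$ by $-z$ and $\Psi$ by $-\Psi(-\cdot)$ exchanges the upper and lower objects.

\emph{Existence.} For $r\in L^1(\nu)$, let $y_r$ be the output of the datum $\mathcal B(1/k+\mathcal Lr)$, and set $\mathcal R(r):=\Delta(\cdot,y_r)$. If $r^j\to r$ in $L^1(\nu)$, then $\mathcal Lr^j\to\mathcal Lr$ uniformly. Since $1/k+\mathcal Lr$ has finitely many zeros, the data converge boundedly a.e. By Proposition \ref{prop1} and dominated convergence, $\mathcal R(r^j)\to\mathcal R(r)$ in $L^1(\nu)$. The data between $\ul d$ and $\ol d$ form a weakly-$*$ sequentially compact set, so the same argument shows that $\mathcal R$ has a relatively compact range. Schauder's theorem gives a fixed point, which is a solution to $\hat\Sigma_k^+$.

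\emph{Uniqueness and monotonicity.} Let $d_i,y_i,r_i$ correspond to solutions with gains $k_1\leq k_2$. The relay is nondecreasing and $\Delta(t,\cdot)$ is nonincreasing. Hence
\[
d_1-d_2\prec\Big(\frac1{k_1}-\frac1{k_2}\Big)+\mathcal L(r_1-r_2),\qquad r_1-r_2\prec y_2-y_1.
\]
Lemma \ref{lem5} gives $\hat z_{k_1}^+\geq\hat z_{k_2}^+$. If $k_1=k_2$, it gives $r_1=r_2$ $\nu$-a.e., and so $d_1=d_2$. This proves (i).

\emph{Enclosure.} Let $d$ be a consistent datum with output $y$. For any $\phi$ with finitely many zeros, and any function $\hat y$,
\begin{equation}\label{signs}
\mathcal B\phi-d\prec\phi\quad\text{a.e.},\qquad\Delta(\cdot,\hat y)\prec y-\hat y\quad\nu\text{-a.e.}
\end{equation}
Lemma \ref{lem5}, with $d_1=\hat d$, $d_2=d$ and $\varepsilon=1/k$, gives $\hat z_k^+\geq z(\cdot,T)$. This completes the proof of (ii).

\emph{Exactness.} The family $\hat z_k^+$ is monotone and bounded as $k\to+\infty$, so it converges in $L^1$ to some $z_T^+$. Choose $k_j\to+\infty$ such that the corresponding data $d^j$ converge weakly-$*$ to some $d^+$. Then $\ul d\leq d^+\leq\ol d$. By Proposition \ref{prop1}, $d^+$ generates the final state $z_T^+$, and the outputs $y^j$ converge to its output $y^+$. Hence the innovations $r^j$ converge in $L^1(\nu)$ to $r^+:=\Delta(\cdot,y^+)$, and
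\[
\phi^j:=1/k_j+\mathcal Lr^j\to\mathcal Lr^+\quad\text{uniformly}.
\]
Suppose that $r^+\neq0$ in $L^1(\nu)$. Then $\mathcal Lr^+$ has finitely many zeros, so $d^+=\mathcal B(\mathcal Lr^+)$ a.e. By \eqref{signs}, Lemma \ref{lem5} applies with $\varepsilon=0$, $d_1=d^+$, and any consistent $d_2$. It gives $r^+=0$, a contradiction. Therefore $r^+=0$ $\nu$-a.e., which means that $d^+$ is consistent. This proves (iii).

\emph{Optimality.} Both $z_T^\pm$ belong to $\mathcal Z(T)$, and any $v$ is at distance at least $\frac12|z_T^+-z_T^-|_{L^p}$ from one of them. On the other hand, $|\zeta-\frac12(z_T^++z_T^-)|\leq\frac12(z_T^+-z_T^-)$ a.e., for each $\zeta\in\mathcal Z(T)$. This proves (iv).

\emph{Alternation.} Let $n_j:=S(\phi^j)$. By Lemma \ref{lem1}(b), $d^j$ equals $\ol d,\ul d,\dots$ a.e.\ on $n_j+1$ consecutive intervals. Apply Lemma \ref{lem2} to $r^j$, set to zero outside $\mathcal T$. We obtain times $t_1^j>\dots>t_{n_j}^j$ in $\mathcal T$ at which, alternately, $y^j>\ol y$ and $y^j<\ul y$. The gaps between these times have a positive lower bound independent of $j$. This is obvious if $\mathcal T$ is finite. Otherwise, it follows from $\min_{\mathcal T}(\ol y-\ul y)>0$ and the equicontinuity of $y^j,\ul y,\ol y$ on $\mathcal T$.

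Along a subsequence, $n_j$ is thus equal to a constant $n$, and the times and the endpoints of the intervals converge. Hence $d^+$ has the stated form, and $y^+\geq\ol y$, $y^+\leq\ul y$ hold alternately at $n$ distinct times of $\mathcal T$. By consistency and continuity, $\ul y\leq y^+\leq\ol y$ everywhere on $\mathcal T$. So these are equalities, which proves (v). \hfill$\square$

\begin{remark}\label{rem3}
With $M$ samples, $\hat\Sigma_k^+$ is a system $r=\mathcal R(r)$ of $M$ scalar equations, which can be solved by nested bisection using only forward simulations. Indeed, fix $r_i,\dots,r_M$. The first $i-1$ equations have a solution by Brouwer's theorem. It is unique by Lemma \ref{lem5}, and hence continuous in the fixed variables. After this elimination, $\mathcal R_i$ is nonincreasing in $r_i$. Otherwise, two distinct vectors would satisfy $r-\tilde r\prec\mathcal R(r)-\mathcal R(\tilde r)\prec y_{\tilde r}-y_r$, which contradicts Lemma \ref{lem5}. The $i$-th equation is therefore strictly monotone. The cost of this procedure is exponential in $M$.
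\end{remark}

\section{Optimal Convergence Rate for Sampled Outputs}

We now evaluate the optimal error for the system of \cite{BM}. Let $z$ be the true trajectory, $y$ its output, and $m:=\int_0^1z_o\,dx$.

\begin{assumption}\label{ass3}
The following conditions hold, with data independent of $n$.
\begin{itemize}
\item $\Psi\in\mathscr C^3(\mathbb R)$ and $\Psi'\geq\mu>0$.
\item The flux is known to vanish: $q=0$, and $\ul d=\ol d=0$ for $\sigma<0$.
\item $z_o\in\mathscr H^{2+\beta}([0,1])$ for some $\beta\in(0,1)$, with $z_o'(0)=z_o'(1)=0$. The bounds $\ul d,\ol d$ are bounded Borel functions, and $\ul d+\kappa\leq z_o\leq\ol d-\kappa$ on $[0,1]$ for some $\kappa>0$.
\item The output is sampled exactly with period $h>0$: for $T=nh$, we take $\nu=\sum_{j=1}^n\delta_{jh}$ and $\ul y=\ol y=y$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm2}
Under Assumption \ref{ass3}, as $T=nh\to+\infty$,
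\[
|z_T^+-z_T^-|_{L^1}=\exp\Big(-\frac{\pi^2\Psi'(m)}{3h^2}\,T^3+O(T^2)\Big).
\]
The constant in $O(T^2)$ depends on $\Psi$, $h$, $z_o$ and the prior bounds.
\end{theorem}

\begin{remark}
By Theorem \ref{thm1}(iv), the estimate $\frac12(z_T^++z_T^-)$ converges to the true state at least at this rate, however wide the prior bounds are. No estimator based on the same samples and bounds can guarantee a larger coefficient of $T^3$ over the consistent set.
\end{remark}

\subsection{Preliminary Lemmas}

Let
\[
B_n:=\big\{v\in\operatorname{span}\{1,\cos(\pi x),\dots,\cos(n\pi x)\}:\ |v|_{\mathscr C^3}\leq\kappa\big\}.
\]
We call \emph{competitor} a solution $\tilde z$ on $[0,+\infty)$ with zero flux, equipped with a starting time $t_0$, of one of two kinds:
\begin{itemize}
\item $\tilde z(\cdot,0)$ lies between $\ul d$ and $\ol d$, and $t_0:=h/2$;
\item $\tilde z(\cdot,0)\in z_o+B_n$ for some $n$, and $t_0:=0$.
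\end{itemize}
The true trajectory is of both kinds. All constants below are independent of $n$ and of the competitor.

\begin{lemma}\label{lem6}
There are $C,\gamma>0$ such that every competitor, of mean $\tilde m$, is classical for $t\geq t_0$ and satisfies
\[
|\Psi(\tilde z(\cdot,t))-\Psi(\tilde m)|_{\mathscr C^2}\leq C\exp(-\gamma t)\qquad\forall t\geq t_0.
\]
In particular, $w:=\Psi(\tilde z)-\Psi(z)$ solves \eqref{weq} with $w_x=0$ at both ends, where $a=\Psi'(z)$ and
\begin{equation}\label{coef}
|a-\Psi'(m)|+|a_x|+|a_{xx}|+|a_t|+|b|\leq C\exp(-\gamma t).
\end{equation}
\end{lemma}

\begin{proof}
Competitors are uniformly bounded by the maximum principle. Extend them evenly and $2$-periodically in $x$. We use the H\"older estimates for $\tilde z_t=(\Psi'(\tilde z)\tilde z_x)_x$, followed by the Schauder estimates for $\tilde u_t=A(\tilde u)\tilde u_{xx}$ \cite[Chapters III--V]{LSU}. They bound $\tilde u=\Psi(\tilde z)$ in $\mathscr H^{2+\beta,1+\beta/2}([0,1]\times[t,t+1])$, uniformly in $t\geq t_0$. For rough initial conditions, the bounds follow by approximation and Proposition \ref{prop1}. By Poincar\'e's inequality, $|\tilde z(\cdot,t)-\tilde m|_{L^2}\leq C\exp(-\pi^2\mu t)$. Interpolation between $L^2$ and $\mathscr H^{2+\beta}$ gives the first claim. Then \eqref{coef} follows from \eqref{weq} and $A\in\mathscr C^2$.
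\end{proof}

Next, we show that each coincidence of two outputs consumes a zero.

\begin{lemma}\label{lem7}
Let $w$ be the difference of the potentials of two competitors of the same kind, with $w(\cdot,t_0)\not\equiv0$. For $t>t_0$, the number $Z(t)$ of zeros of $w(\cdot,t)$ in $[0,1]$ is finite. Outside a locally finite subset of $(t_0,+\infty)$, all these zeros are simple, and we call the time \emph{regular}. Along regular times, $Z$ is nonincreasing, and it drops across each time at which $w(1,t)=0$. If both initial conditions lie in $z_o+B_n$, then $Z\leq n$ at regular times.
\end{lemma}

\begin{proof}
We use Angenent's theorem \cite{angenent}. It concerns a nontrivial bounded, spatially periodic solution of $w_t=aw_{xx}+bw$, with $a>0$ and with $a,1/a,a_t,a_x,a_{xx},b$ bounded. After the initial time, the number of zeros per period is finite and nonincreasing, and it drops across each time at which there is a multiple zero.

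Since $a_x=0$ at both ends, the theorem applies to the even $2$-periodic extension of $w$. A zero at $x=0$ or $x=1$ is multiple. At regular times, the number of zeros per period is therefore $2Z$. This proves all claims but the last.

For the last, the difference of the initial conditions is a nonzero polynomial of degree at most $n$ in $\cos(\pi x)$. Its chains and those of its opposite have length at most $n+1$. At a regular time, $w(\cdot,t)$ or $-w(\cdot,t)$ has a chain of length $Z(t)+1$. We conclude by Lemma \ref{lem3}.
\end{proof}

Let $\tilde z$ be a competitor that differs from $z$ at time $t_0$, and let $w:=\Psi(\tilde z)-\Psi(z)$. We relate $Z$ to the Dirichlet quotient of $w$, a classical tool for backward uniqueness \cite{BT}. Define
\[
H:=\int_0^1\frac{w^2}a\,dx,\qquad N:=\frac1H\int_0^1w_x^2\,dx,\qquad\ell:=\int_0^1\frac{dx}{\sqrt a},\qquad\xi:=\frac\ell\pi\sqrt{1+N}.
\]
We have $H>0$ by Lemma \ref{lem7}. By \eqref{coef}, $\ell^{-2}=\Psi'(m)+O(\exp(-\gamma t))$, and $\xi\geq\xi_0$ for a constant $\xi_0>0$.

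\begin{lemma}\label{lem8}
For $t\geq t_0$,
\begin{equation}\label{Hdot}
\frac d{dt}\log\sqrt H=-\frac{\pi^2\xi^2}{\ell^2}+O(1),\qquad\dot\xi\leq C\exp(-\gamma t)\,\xi.
\end{equation}
Moreover, there are constants $t_*\geq h$ and $C_0,c_1>0$ such that
\begin{equation}\label{dich}
t\geq t_*\ \text{ and }\ |\xi(t)-Z(t)|>C_0\quad\Longrightarrow\quad\dot\xi(t)\leq-c_1\xi(t).
\end{equation}
\end{lemma}

\begin{proof}
Write $\langle f,g\rangle:=\int_0^1fg/a\,dx$, and set
\[
\varrho:=-aw_{xx}-Nw,\qquad D:=\langle\varrho,\varrho\rangle/H,\qquad\omega:=\sqrt{1+N}.
\]
Then $\langle\varrho,w\rangle=0$ and $w_t=-Nw-\varrho+bw$. Furthermore,
\[
\dot H=2\langle w,w_t\rangle-\langle w,wa_t/a\rangle,\qquad\frac d{dt}\int_0^1w_x^2\,dx=2\langle Nw+\varrho,w_t\rangle.
\]
The first identity gives the first part of \eqref{Hdot}. The two together give
\[
H\dot N=-2\langle\varrho,\varrho\rangle+2\langle\varrho,bw\rangle+N\langle w,wa_t/a\rangle.
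\]
By Young's inequality and \eqref{coef}, $\dot N\leq-D+C\exp(-\gamma t)\omega^2$. Hence
\begin{equation}\label{xidot}
\dot\xi/\xi\leq-D/(2\omega^2)+C\exp(-\gamma t),
\end{equation}
which gives the second part of \eqref{Hdot}.

We claim that there are $c_0,C_0>0$ such that $D\leq c_0\omega^2$ implies $|\xi-Z|\leq C_0$. Given this claim, \eqref{dich} follows from \eqref{xidot}, with $c_1=c_0/4$ and $t_*$ large.

To prove the claim, we use a Pr\"ufer angle. Fix $t$, and scale $w$ so that $H=1$. Let
\[
F:=\sqrt a\,w_x+i\omega w,\qquad G:=F\exp\Big(-i\omega\int_0^xa^{-1/2}\Big).
\]
A direct computation gives
\[
F_x=\frac{i\omega}{\sqrt a}F+\frac{w+\frac12a_xw_x-\varrho}{\sqrt a},\qquad\text{so that}\qquad|G_x|\leq C(|G|+|\varrho|).
\]
Since $H=1$, we have $\max|G|\geq\omega\sqrt\mu$. Gr\"onwall's inequality, started at a minimum point of $|G|$, yields
\[
\omega\sqrt\mu\leq C\big(\min|G|+|\varrho|_{L^1}\big),\qquad\text{where}\quad|\varrho|_{L^1}\leq C\sqrt D\leq C\sqrt{c_0}\,\omega.
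\]
For $c_0$ small, it follows that $\min|G|\geq\omega/C$, and then that $\int_0^1|G_x|/|G|\,dx\leq C$. A continuous argument $\vartheta$ of $F$ thus satisfies $\vartheta(1)-\vartheta(0)=\omega\ell+O(1)$. The zeros of $w$ are the points where $\vartheta\in\pi\mathbb Z$. At these points $\vartheta_x=\omega/\sqrt a>0$, so each multiple of $\pi$ is crossed at most once, and upward. Hence $\pi Z=\omega\ell+O(1)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Let $T=nh>t_*$ and $\chi(t):=n-t/h$. Note that $\int_0^T\chi^2dt=hn^3/3=T^3/(3h^2)$.

\emph{Upper bound.} Let $\tilde z$ be a consistent trajectory, continued with zero flux, so that it is a competitor with $t_0=h/2$. If it equals $z$ at time $t_0$, then it equals $z$ at time $T$. Otherwise, $w(1,jh)=0$ for $j=1,\dots,n$, and Lemma \ref{lem7} gives $Z\geq\chi$ at the regular times of $(t_0,T)$.

We claim that $\xi\geq\chi-K$ on $[t_*,T]$, where
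\[
K:=C_0+\sup_{s\geq0}\Big(\frac sh-\xi_0\big(\exp(c_1s)-1\big)\Big)<+\infty.
\]
Indeed, suppose that $\xi(t)<\chi(t)-C_0$. Since $\chi(T)=0$, there is a first time $t+s<T$ at which $\xi=\chi-C_0$. By \eqref{dich}, $\xi(t)\geq\xi(t+s)\exp(c_1s)$. Therefore
\[
\chi(t)-\xi(t)\leq C_0+\frac sh-\xi(t+s)\big(\exp(c_1s)-1\big)\leq K.
\]
Integrating \eqref{Hdot} and using $H(t_*)\leq C$, we get
\[
\log\sqrt{H(T)}\leq Cn-\pi^2\int_{t_*}^T\frac{(\chi-K)_+^2}{\ell^2}\,dt\leq-\frac{\pi^2}3\Psi'(m)hn^3+Cn^2.
\]
We have $|\tilde z(\cdot,T)-z(\cdot,T)|_{L^1}\leq C\sqrt{H(T)}$. By Theorem \ref{thm1}(iii), we may take $\tilde z(\cdot,T)=z_T^\pm$, and the upper bound follows.

\emph{Lower bound.} For $v\in B_n$, let $y_v$ be the output of the competitor starting from $z_o+v$. The map
\[
B_n\ni v\mapsto\big(y_v(h),\dots,y_v((n+1)h)\big)\in\mathbb R^{n+1}
\]
is continuous by Proposition \ref{prop1}. It is injective by Lemma \ref{lem7}, because $Z\leq n$ cannot drop $n+1$ times. By invariance of domain, it is open on the interior of the $(n+1)$-dimensional ball $B_n$.

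Consider the elements of $B_n$ such that $y_v(jh)=y(jh)$ for $j=1,\dots,n$. They form a compact set containing $0$. Choose $v$ in this set maximizing $y_v((n+1)h)$. By openness, $v$ lies on the boundary of $B_n$. We thus have a consistent competitor $\tilde z$ with $t_0=0$ and $|v|_{\mathscr C^3}=\kappa$.

Since $v$ is a cosine polynomial of degree at most $n$, we have $\kappa\leq Cn^4|v|_{L^2}$ and $|v'|_{L^2}\leq n\pi|v|_{L^2}$. At $t=0$, we also have $|w|\geq\mu|v|$ and $|w_x|\leq C(|v|+|v'|)$. Hence $\sqrt{H(0)}\geq n^{-4}/C$ and $\xi(0)\leq Cn$. By \eqref{Hdot}, $\xi\leq Cn$ at all times.

Lemma \ref{lem7} gives $Z\leq\chi+1$ at the regular times of $(0,T)$. Let $f:=\xi-\chi$. By \eqref{dich}, at the regular times of $[t_*,T]$ where $f>C_0+1$,
\[
\dot f\leq-c_1\xi+1/h\leq-c_1f+1/h.
\]
It follows that $\xi\leq\chi+C+Cn\exp(-c_1t)$ on $[0,T]$. Integrating \eqref{Hdot}, we get
\[
\log\sqrt{H(T)}\geq-\frac{\pi^2}3\Psi'(m)hn^3-Cn^2.
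\]
Finally, at time $T$ we have $|w|_{L^\infty}\leq C|w|_{H^1}\leq Cn\sqrt H$ and $H\leq C|w|_{L^1}|w|_{L^\infty}$. Since $z$ and $\tilde z$ are both consistent,
\[
\sqrt{H(T)}\leq Cn|\tilde z(\cdot,T)-z(\cdot,T)|_{L^1}\leq Cn|z_T^+-z_T^-|_{L^1}.
\]
This proves the lower bound. \hfill$\square$

\section{Examples}

\subsection{A Single Reading}

Let $\nu$ be the Dirac mass at $t_1\leq T$. Let $d_\sigma$ be the datum equal to $\ol d$ to the left of $\sigma$ and to $\ul d$ to the right. By Theorem \ref{thm1}(v), $z_T^+$ is generated by one of these data. The solution is nondecreasing in $\sigma$, so we may take the largest $\sigma$ for which the output at $t_1$ does not exceed $\ol y(t_1)$. One scalar bisection therefore yields the sharp upper bound on the whole spatial domain, for any $\Psi$ satisfying Assumption \ref{ass1}.

\subsection{The Plasma Model}

The model simulated in \cite{BM} has $\Psi'(z)=(z^2+1)^{5/4}$ and $z_o(x)=1+0.3\cos(\pi x)$, so $m=1$. Take any constant prior bounds $\ul d<0.7$ and $\ol d>1.3$ on the initial condition. By Theorem \ref{thm2}, the optimal $L^1$ error from exact samples is
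\[
\exp\Big(-\frac{2^{5/4}\pi^2}{3}\,\frac{T^3}{h^2}+O(T^2)\Big),\qquad\frac{2^{5/4}\pi^2}3\approx7.82.
\]

\subsection{An Interior Sensor}

The position of the sensor matters in Theorem \ref{thm1}. Let $\Psi(z)=z$, $q=0$ and $|z_o|\leq1$, and suppose that the record is $z(1/2,t)=0$ on $(0,T]$. By analyticity in time, a consistent trajectory vanishes at $x=1/2$ for all $t>0$, so its mean is zero. Two consistent states that are ordered must therefore coincide. Since both $0$ and $\exp(-\pi^2T)\cos(\pi x)$ are consistent, there is no greatest consistent state.

\section{Conclusion and Perspectives}

For one-dimensional, possibly degenerate, diffusion observed at an insulated end, and under pointwise bounds on the data and the noise, the consistent states have a greatest and a least element. These are the infinite-gain limit of an interval observer, and their midpoint is a minimax estimate in every $L^p$ norm. In the smooth, uniformly parabolic, insulated setting of Assumption \ref{ass3}, the optimal error from exact samples obeys a cubic-exponential law with an explicit constant.

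Some questions are left open. We have no rate for the convergence in the gain $k$, and the algorithm of Remark \ref{rem3} is not efficient for long records. A recursive approximation with a quantified loss would be useful. The proof of Theorem \ref{thm1} uses the equation only through Proposition \ref{prop1} and Lemma \ref{lem4}, which suggests extensions to reaction and convection terms. Distributed disturbances and higher dimensions break the count of sign changes, and would need a different idea.

\end{document}
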